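\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\exog}{\perp_{\cE}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\textbf{Classifying Noise-Invariant Exogeneity Assumptions \\ in Potential Outcome Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
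Which exogeneity assumptions are there to choose from? We give a complete answer for assumptions that obey the chain rule of conditional independence, are closed under limits, and are unaffected by a change of units or by independent noise in the unobservable. Each such assumption equates, across treatment groups, the cumulants whose orders lie outside an additive semigroup of positive integers. The only further possibility arises for semigroups of even integers, where one may also equate phase functions. Mean independence is the weakest nontrivial assumption on this list, so none of the nontrivial ones allows monotonic selection on unobservables. We then consider one-sided assumptions. We show that exactly one nontrivial assumption allows any increasing selection: the mean monotonicity assumption of Manski and Pepper. Within these axioms, this settles a question of Masten and Poirier about how to weaken mean independence.
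\end{abstract}

\section{Introduction}\label{sec:intro}

Most causal analyses restrict the dependence between a treatment and an unobservable. The restriction is usually taken from a short catalog, which includes mean independence, quantile independence, conditional symmetry, and statistical independence (\citealt{Manski1988}, \citealt{Powell1994}). This catalog is a collection of examples. It does not tell us what has been left out, or whether a shortcoming shared by its entries could be avoided by a better definition.

Two shortcomings have received particular attention. \citet{HIT1998} favor mean independence because it is weaker than statistical independence, and \citet{Imbens2004} objects that it depends on the functional form of the outcome. More recently, \citet{MP2022} propose judging an assumption by the treatment selection it permits. They prove that mean and quantile independence both exclude the simplest kind of selection, in which the probability of treatment rises with the potential outcome. They repair quantile independence by weakening it. In their section 4, they leave open whether mean independence can be weakened in a natural way that allows monotonic selection and keeps some identifying power.

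A negative answer to a question like this requires a description of all candidate assumptions. In this paper we provide one. In section \ref{sec:axioms} we state five requirements that mean independence and statistical independence have in common. The most substantive one is that the verdict on exogeneity should not change when independent noise, such as classical measurement error, is added to the unobservable. We do not require an assumption to be a moment condition, to be defined by a functional, or to consist of finitely many restrictions.

In section \ref{sec:classification} we find every assumption that meets these requirements. There are countably many, and they are indexed by the sets of positive integers that are closed under addition. The list contains mean independence, statistical independence, and a version of conditional symmetry, along with infinitely many other assumptions. The classification has three consequences. First, every nontrivial assumption on the list implies mean independence, and hence excludes monotonic selection. Second, Imbens' objection applies to every nontrivial assumption short of statistical independence. Third, the propensity score theorem of \citet{RR1983} is valid exactly for the assumptions that equate an initial segment of moments.

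In section \ref{sec:weakening} we allow the assumption to treat the two treatment groups asymmetrically. We show that an assumption which permits a single instance of increasing selection is either vacuous or equal to the monotone treatment selection assumption of \citet{ManskiPepper2000}. A key step is a converse to the result of Masten and Poirier: whenever mean independence fails, selection becomes strictly monotonic after enough logistic noise is added.

The closest mathematical work concerns statistics that are additive over independent sums. \citet{Mattner1999} shows that the continuous ones are linear combinations of cumulants; see also \citet{Mattner2004}, \citet{MPST2024}, and \citet{delaCerda2026}. These papers classify functionals under convolution. We classify relations under both convolution and mixing, and the interaction of the two operations produces the semigroups and the phase restriction. Closure under mixing is familiar from the study of convex level sets (e.g., \citealt{Gneiting2011}). Our section \ref{sec:weakening} builds on \citet{PST2020}, who show that noise can turn a difference in means into first order stochastic dominance. The idea of making a signed measure positive by convolution, which we use in the main proof, goes back at least to \citet{RuzsaSzekely1988}. Finally, \citet{RothSantAnna2023} ask when one particular assumption, parallel trends, is invariant to functional form.

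\section{Axioms for Exogeneity Assumptions}\label{sec:axioms}

\subsection{The Potential Outcomes Model}

Let $X$ be a treatment with finitely many values and let $U$ be a scalar unobservable. In the leading case $X$ is binary, the observed outcome is $Y = XY_1 + (1-X)Y_0$, and $U = Y_0$. For binary $X$ we follow \citet{MP2022} and describe selection by the latent propensity score
\[
	p(u) = \Prob(X=1 \mid U=u).
\]
We say selection is \emph{monotonic} if $p$ is weakly monotonic and $p(U)$ is not almost surely constant.

Let $\cP$ be the set of distributions $F$ on $\R$ with $\int e^{\delta |u|} \, dF(u) < \infty$ for some $\delta > 0$. All unobservables in this paper have distributions in $\cP$. They may be discrete or continuous. If an assumption is defined for heavier tails too, our results describe its restriction to $\cP$. For $F \in \cP$, let $M_F$ be the moment generating function, $\varphi_F(\omega) = M_F(i\omega)$ the characteristic function, and $\kappa_j(F)$ the $j$th cumulant, so that $\log M_F(t) = \sum_{j \geq 1} \kappa_j(F) t^j / j!$ near zero. Let $F_x$ be the distribution of $U$ given $X=x$. We ignore values of $X$ that have probability zero.

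\begin{definition}
An \emph{exogeneity assumption} is a set $\cE$ of joint distributions of $(U,X)$ that does not depend on how the values of $X$ are labeled. Write $U \exog X$ if the distribution of $(U,X)$ is in $\cE$. Write $U \exog X \mid W$ if this holds conditional on each value of $W$. Say $\cE$ is \emph{vacuous} if it contains every joint distribution.
\end{definition}

\subsection{Five Requirements}

Below, $W$ also takes finitely many values.

\medskip
\noindent\textbf{Assumption A1} (Random assignment)\textbf{.} If $U$ and $X$ are independent then $U \exog X$.

\medskip
\noindent\textbf{Assumption A2} (Chain rule)\textbf{.} $U \exog (W,X)$ if and only if $U \exog W$ and $U \exog X \mid W$.

\medskip
\noindent\textbf{Assumption A3} (Units)\textbf{.} If $U \exog X$ and $s > 0$ then $sU \exog X$.

\medskip
\noindent\textbf{Assumption A4} (Noise)\textbf{.} If $\varepsilon$ is independent of $(U,X)$ and has a distribution in $\cP$, then $U \exog X$ if and only if $U + \varepsilon \exog X$.

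\medskip
\noindent\textbf{Assumption A5} (Limits)\textbf{.} Suppose $U_n \exog X_n$ for all $n$, the $X_n$ take values in one finite set, $(U_n,X_n)$ converges in distribution to $(U,X)$, and $\sup_n \Exp(e^{\delta |U_n|}) < \infty$ for some $\delta > 0$. Then $U \exog X$.
\medskip

A2 combines the decomposition, weak union, and contraction rules for conditional independence (\citealt{Dawid1979}, \citealt{Pearl1988}). We impose them only on the treatment side. These rules let a researcher pool treatment arms, drop some arms, or analyze an assignment that took place in stages. A5 is a continuity condition. It needs a uniform tail bound because means are not continuous under convergence in distribution alone.

To interpret A4, suppose $Y_0 = U + \varepsilon$, where $\varepsilon$ is a classical measurement error or an independent shock realized after treatment is chosen. Nobody selects on $\varepsilon$. Hence the same behavior generates the joint distributions of $(U,X)$ and $(Y_0,X)$. If exogeneity is meant to describe that behavior, it should hold for both or for neither.

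\section{Classifying Exogeneity Assumptions}\label{sec:classification}

\subsection{A Class of Cumulant Independence Assumptions}

Call a set $\cS \subseteq \{1,2,3,\ldots\}$ a \emph{semigroup} if $j + l \in \cS$ whenever $j,l \in \cS$. We allow $\cS$ to be empty. Say $\cS$ is \emph{even} if it is nonempty and all its elements are even.

\begin{definition}
Let $\cS$ be a semigroup. Say $U$ is \emph{$\cS$-independent} of $X$ if
\begin{equation}\label{eq:cumulants}
	\kappa_j(F_x) = \kappa_j(F_{x'}) \qquad \text{for all $j \notin \cS$ and all $x,x'$.}
\end{equation}
For even $\cS$, say $U$ is \emph{phase $\cS$-independent} of $X$ if, in addition,
\begin{equation}\label{eq:phase}
	\varphi_{F_x}(\omega) \overline{\varphi_{F_{x'}}(\omega)} \geq 0 \qquad \text{for all $\omega \in \R$ and all $x,x'$.}
\end{equation}
\end{definition}

Thus $\cS$ is the set of orders at which the cumulants may vary with treatment. Condition \eqref{eq:phase} says that the phase function $\varphi / |\varphi|$ is the same in all treatment groups, wherever it is defined. \citet{DelaigleHall2016} use this function for deconvolution with an unknown error distribution. The following theorem is our main result.

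\begin{theorem}[Classification]\label{thm:classification}
An exogeneity assumption satisfies A1--A5 if and only if it is
\begin{enumerate}
\item $\cS$-independence for some semigroup $\cS$, or
\item phase $\cS$-independence for some even semigroup $\cS$.
\end{enumerate}
No two of these assumptions coincide.
\end{theorem}

All proofs are in appendix \ref{sec:proofs}. Table \ref{table:examples} gives some examples of $\cS$-independence.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
$\cS$ & What does not vary with $X$ \\
\hline
$\{1,2,3,\ldots\}$ & Nothing (the vacuous assumption) \\
$\{2,3,4,\ldots\}$ & The mean \\
$\{r+1,r+2,\ldots\}$ & The first $r$ moments \\
$\{2,4,5,6,\ldots\}$ & The mean and the third central moment \\
$\{2,4,6,8,\ldots\}$ & All odd cumulants \\
$\emptyset$ & The entire distribution \\
\hline
\end{tabular}
\caption{Examples of $\cS$-independence.}
\label{table:examples}
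\end{table}

The fifth row says that the difference between independent draws from any two treatment groups is symmetric about zero. This is the noise-invariant version of conditional symmetry. The fourth row goes beyond mean independence while allowing arbitrary heteroskedasticity. By contrast, one cannot restrict the mean and the fourth cumulant while leaving the variance free. Pooling two groups with different variances creates kurtosis, which corresponds to the equation $2+2=4$.

More generally, the assumptions that restrict exactly $r$ cumulants correspond to the numerical semigroups with $r$ gaps (see \citealt{Rosales2009}). For $r=2$ the restricted orders must be $\{1,2\}$ or $\{1,3\}$. For $r=3$ they must be $\{1,2,3\}$, $\{1,2,4\}$, $\{1,2,5\}$, or $\{1,3,5\}$. Every semigroup is finitely generated, so the whole list is countable.

The proof studies the ratios $M_{F_x}/M_{F_{x'}}$ that $\cE$ permits. The axioms make them a convex multiplicative group. Its linear span is an algebra, and A3 and A5 force this algebra to be generated by powers $t^j$, up to limits. The exponents form $\cS$. Most of the work goes into recovering the group from its span. We show that the only information lost is a possible sign restriction on the imaginary axis, which is condition \eqref{eq:phase}.

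\subsection{Implications for Selection and Identification}

A semigroup that contains 1 contains every positive integer. This gives the first implication.

\begin{corollary}\label{cor:selection}
Suppose $\cE$ satisfies A1--A5 and is not vacuous.
\begin{enumerate}
\item $\cE$ implies mean independence. In particular, it rules out monotonic selection.
\item Suppose the semigroup of $\cE$ is nonempty, with smallest element $m$. If $X$ is binary and $U \exog X$, then $p(u) - \Prob(X=1)$ is almost surely zero or changes sign at least $m$ times. Some distribution in $\cE$ has exactly $m$ sign changes.
\end{enumerate}
\end{corollary}

With $U = Y_0$, every nontrivial assumption on the list therefore point identifies the average treatment effect for the treated (ATT). Each one does so by requiring selection to be absent or to oscillate. Part 2 gives the exact amount of oscillation required.

Next we consider functional form.

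\begin{corollary}\label{cor:functionalForm}
Suppose $\cE$ satisfies A1--A5 and is not statistical independence. Let $\psi$ be a continuous function with at most linear growth that is not affine. Then there is a pair with binary $X$ such that $U \exog X$ and
\[
	\Exp(\psi(U) \mid X=1) \neq \Exp(\psi(U) \mid X=0).
\]
\end{corollary}

For example, $\psi$ could be top-coding or the inverse hyperbolic sine. By corollaries \ref{cor:selection} and \ref{cor:functionalForm}, a nontrivial assumption satisfying A1--A5 that is preserved by even one such transformation must be statistical independence. So the objection of \citet{Imbens2004} cannot be met by moving to an intermediate assumption.

Finally, say $\cE$ is \emph{collapsible} if $U \exog X$ whenever $X$ is binary, $X$ is independent of $W$, and $U \exog X \mid W$. Treatment is independent of the covariates conditional on the observed propensity score. Hence collapsibility is the property that lets one replace the covariates by that score.

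\begin{corollary}\label{cor:collapsible}
Suppose $\cE$ satisfies A1--A5. Then $\cE$ is collapsible if and only if it equates the first $r$ moments across treatment groups, for some $r \in \{0,1,2,\ldots,\infty\}$.
\end{corollary}

Mean independence is thus the only nontrivial collapsible assumption on the list that allows heteroskedasticity.

\subsection{Discussion}

None of A2--A5 can be dropped from theorem \ref{thm:classification}. Each of the following is missing from the list and satisfies all of the axioms but one.
\begin{itemize}
\item Homoskedasticity violates only A2.
\item The condition that $\varphi_{F_x}/\varphi_{F_{x'}}$ has period $2\pi$ violates only A3.
\item Equality of the $\tau$th expectile across groups, for $\tau \neq 1/2$, violates only A4.
\item The condition that $M_{F_x}/M_{F_{x'}}$ is a rational function violates only A5.
\end{itemize}
Quantile independence also violates A4, as we explain in section \ref{sec:noise}. It is therefore outside the scope of the theorem.

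A researcher might accept that noise cannot destroy exogeneity, but doubt that it cannot create it. We use both directions for the full classification. The conclusion about monotonic selection needs only the first.

\begin{proposition}\label{prop:forward}
Suppose $\cE$ satisfies A1--A3, A5, and the ``only if'' part of A4. Then $\cE$ is vacuous or implies mean independence.
\end{proposition}

\section{Weakening Mean Independence}\label{sec:weakening}

The assumptions above treat the treatment groups symmetrically. In this section we take $X$ to be binary and give up that symmetry.

\subsection{Selection in the Presence of Noise}\label{sec:noise}

Proposition 1 of \citet{MP2022} says that monotonic selection implies a failure of mean independence. Up to noise, the converse is also true.

\begin{proposition}\label{prop:noise}
Suppose $\Exp(U \mid X=1) > \Exp(U \mid X=0)$. Let $\xi$ be standard logistic and independent of $(U,X)$. Then for all sufficiently large $L$, the function $\Prob(X=1 \mid U + L\xi = y)$ is strictly increasing in $y$ on $\R$.
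\end{proposition}

Hence $U$ is mean independent of $X$ if and only if no independent noise makes selection monotonic. For distributions in $\cP$, proposition \ref{prop:noise} strengthens theorem 1 of \citet{PST2020} from first order stochastic dominance to likelihood ratio dominance. Their theorem also covers heavy tails, which ours does not.

The proposition also shows that the non-monotonicity required by quantile independence is fragile. Suppose two groups have the same median and different means. After enough logistic noise is added, selection is strictly monotonic and no quantile independence condition holds.

\subsection{One-Sided Assumptions}

A \emph{one-sided assumption} is a binary relation $\succeq$ on $\cP$. We write $F \succeq G$ when the assumption permits $F_1 = F$ and $F_0 = G$. We impose the following analogs of A1--A5, where $*$ denotes convolution.

\medskip
\noindent\textbf{Assumption B1.} The relation $\succeq$ is reflexive and transitive.

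\medskip
\noindent\textbf{Assumption B2.} If $F \succeq G$ and $\lambda \in [0,1]$ then $F \succeq \lambda F + (1-\lambda) G \succeq G$.

\medskip
\noindent\textbf{Assumption B3.} The relation is preserved when both distributions are rescaled by the same $s>0$. For each $H \in \cP$, $F \succeq G$ if and only if $F * H \succeq G * H$.

\medskip
\noindent\textbf{Assumption B4.} Suppose $F_n \succeq G_n$, $F_n \to F$ and $G_n \to G$ weakly, and $\sup_n \int e^{\delta|u|} \, d(F_n + G_n) < \infty$ for some $\delta > 0$. Then $F \succeq G$.
\medskip

B2 says that the assumption also holds when either group is compared with the whole population. Every assumption in theorem \ref{thm:classification} satisfies B1--B4. So does \emph{mean monotonicity},
\begin{equation}\label{eq:MTS}
	\Exp(U \mid X=1) \geq \Exp(U \mid X=0),
\end{equation}
which \citet{ManskiPepper2000} call monotone treatment selection. It allows every increasing latent propensity score. One might hope for a stronger assumption that allows only some of them, such as those that are not too steep. There is none.

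\begin{theorem}[Uniqueness of mean monotonicity]\label{thm:oneSided}
Suppose $\succeq$ satisfies B1--B4 and is not vacuous. Suppose it permits at least one distribution with increasing monotonic selection. Then $\succeq$ is mean monotonicity \eqref{eq:MTS}. The same holds for decreasing selection, with the inequality reversed.
\end{theorem}

In particular, no nontrivial assumption satisfying B1--B4 allows both increasing and decreasing selection. With $U = Y_0$, any nontrivial one that allows increasing selection yields the identified set
\[
	\text{ATT} \in \big( -\infty, \ \Exp(Y \mid X=1) - \Exp(Y \mid X=0) \big].
\]

\section{Conclusion}

We listed all exogeneity assumptions that satisfy the chain rule, are closed under limits, and are invariant to units and to independent noise. Mean independence is the weakest nontrivial one. To allow monotonic selection, a researcher must therefore either commit to its direction, which leads to mean monotonicity, or give up one of the remaining requirements. The $\mathcal{U}$-independence assumption of \citet{MP2022} takes the second route, since it is not invariant to noise. Our results concern a scalar unobservable with an exponential moment. We leave vector unobservables and heavier tails to future work.

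\begin{thebibliography}{99}\small
\bibitem[Dawid(1979)]{Dawid1979} Dawid, A. P. (1979): ``Conditional independence in statistical theory,'' \emph{Journal of the Royal Statistical Society B}, 41, 1--31.
\bibitem[de la Cerda(2026)]{delaCerda2026} de la Cerda, S. (2026): ``A characterization of the cumulants as continuous moment-based statistics,'' arXiv:2606.29615.
\bibitem[Delaigle and Hall(2016)]{DelaigleHall2016} Delaigle, A. and P. Hall (2016): ``Methodology for non-parametric deconvolution when the error distribution is unknown,'' \emph{Journal of the Royal Statistical Society B}, 78, 231--252.
\bibitem[Gneiting(2011)]{Gneiting2011} Gneiting, T. (2011): ``Making and evaluating point forecasts,'' \emph{Journal of the American Statistical Association}, 106, 746--762.
\bibitem[Hardy et al.(1952)]{HLP1952} Hardy, G. H., J. E. Littlewood, and G. P\'olya (1952): \emph{Inequalities}, 2nd ed., Cambridge University Press.
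\bibitem[Heckman et al.(1998)]{HIT1998} Heckman, J. J., H. Ichimura, and P. Todd (1998): ``Matching as an econometric evaluation estimator,'' \emph{Review of Economic Studies}, 65, 261--294.
\bibitem[Imbens(2004)]{Imbens2004} Imbens, G. W. (2004): ``Nonparametric estimation of average treatment effects under exogeneity: A review,'' \emph{Review of Economics and Statistics}, 86, 4--29.
\bibitem[Manski(1988)]{Manski1988} Manski, C. F. (1988): ``Identification of binary response models,'' \emph{Journal of the American Statistical Association}, 83, 729--738.
\bibitem[Manski and Pepper(2000)]{ManskiPepper2000} Manski, C. F. and J. V. Pepper (2000): ``Monotone instrumental variables: With an application to the returns to schooling,'' \emph{Econometrica}, 68, 997--1010.
\bibitem[Masten and Poirier(2022)]{MP2022} Masten, M. A. and A. Poirier (2022): ``Choosing exogeneity assumptions in potential outcome models,'' arXiv:2205.02288.
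\bibitem[Mattner(1999)]{Mattner1999} Mattner, L. (1999): ``What are cumulants?'' \emph{Documenta Mathematica}, 4, 601--622.
\bibitem[Mattner(2004)]{Mattner2004} Mattner, L. (2004): ``Cumulants are universal homomorphisms into Hausdorff groups,'' \emph{Probability Theory and Related Fields}, 130, 151--166.
\bibitem[Mu et al.(2024)]{MPST2024} Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024): ``Monotone additive statistics,'' \emph{Econometrica}, 92, 995--1031.
\bibitem[Pearl(1988)]{Pearl1988} Pearl, J. (1988): \emph{Probabilistic Reasoning in Intelligent Systems}, Morgan Kaufmann.
\bibitem[Pomatto et al.(2020)]{PST2020} Pomatto, L., P. Strack, and O. Tamuz (2020): ``Stochastic dominance under independent noise,'' \emph{Journal of Political Economy}, 128, 1877--1900.
\bibitem[Powell(1994)]{Powell1994} Powell, J. L. (1994): ``Estimation of semiparametric models,'' \emph{Handbook of Econometrics}, 4, 2443--2521.
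\bibitem[Rosales and Garc\'ia-S\'anchez(2009)]{Rosales2009} Rosales, J. C. and P. A. Garc\'ia-S\'anchez (2009): \emph{Numerical Semigroups}, Springer.
\bibitem[Rosenbaum and Rubin(1983)]{RR1983} Rosenbaum, P. R. and D. B. Rubin (1983): ``The central role of the propensity score in observational studies for causal effects,'' \emph{Biometrika}, 70, 41--55.
\bibitem[Roth and Sant'Anna(2023)]{RothSantAnna2023} Roth, J. and P. H. C. Sant'Anna (2023): ``When is parallel trends sensitive to functional form?'' \emph{Econometrica}, 91, 737--747.
\bibitem[Ruzsa and Sz\'ekely(1988)]{RuzsaSzekely1988} Ruzsa, I. Z. and G. J. Sz\'ekely (1988): \emph{Algebraic Probability Theory}, Wiley.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $\Delta_c$ is the point mass at $c$ and $k(u) = 1/(4\cosh^2(u/2))$ is the standard logistic density. It satisfies $(\log k)'(u) = -\tanh(u/2)$ and $(\log k)'' = -2k$. In particular,
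\begin{equation}\label{eq:logistic}
	e^{-|u|} \leq \frac{k(y-u)}{k(y)} \leq e^{|u|} \qquad \text{for all $y,u \in \R$.}
\end{equation}

\subsection{Proofs for section \ref{sec:classification}}

\subsubsection*{Preliminaries for the Proof of Theorem \ref{thm:classification}}

Call a finite family $(F_x)$ \emph{admissible} if it is the family of conditional distributions of some pair with $U \exog X$.

\begin{lemma}\label{lem:families}
Suppose A1, A2, and the ``only if'' part of A4 hold. Let $(F_x)$ be admissible.
\begin{enumerate}
\item If every conditional distribution of $U$ given $Z$ is a mixture of the $F_x$, then $U \exog Z$.
\item If $(F'_{x'})$ is admissible then so is the family $(F_x * F'_{x'})$, indexed by $(x,x')$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:families}]
\textbf{Part 1.} Let $U \exog X$ have conditional distributions $F_x$. Suppose $Z$ is independent of $U$ given $X$. Then A1 and A2 give $U \exog (X,Z)$. Applying A2 in the other order gives
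\[
	U \exog Z \qquad \text{and} \qquad U \exog X \mid Z.
\]
Let $q$ be any distribution on the support of $X$. Take $Z$ binary with $\Prob(Z=1 \mid X=x)$ proportional to $q(x)/\Prob(X=x)$, and condition on $Z=1$. The second conclusion shows that we can change the distribution of $X$ to $q$ without leaving $\cE$.

Now suppose we want $\Prob(Z=z) = \pi_z$, with $U$ given $Z=z$ distributed as $\sum_x q(x \mid z) F_x$. Give $X$ the distribution $\sum_z \pi_z q(\cdot \mid z)$, and draw $Z$ given $X$ by Bayes' rule, independently of $U$. The first conclusion gives $U \exog Z$.

\textbf{Part 2.} Take independent pairs with $U \exog X$ and $U' \exog X'$. By A4, $U + U' \exog X$. Given $X$, the variable $U$ is independent of $(U',X')$, whose distribution is unchanged. So A4 also gives $U + U' \exog X' \mid X$. By A2, $U + U' \exog (X,X')$.
\end{proof}

Write $F \sim G$ if the family $(F,G)$ is admissible, and let
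\[
	\Gamma = \{ M_F / M_G : F \sim G \}.
\]
We identify analytic functions that agree near zero. A \emph{dilation} is a map $a(t) \mapsto a(st)$ with $s>0$.

\begin{lemma}\label{lem:group}
Suppose A1--A4 hold. Then $\Gamma$ is a convex multiplicative group that is closed under dilations. Moreover, $U \exog X$ if and only if $M_{F_x}/M_{F_{x'}} \in \Gamma$ for all $x,x'$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:group}]
The relation $\sim$ is reflexive and symmetric. By lemma \ref{lem:families}, $F \sim G$ and $F' \sim G'$ imply $F * F' \sim G * G'$. Hence $\Gamma$ is a group, and it is closed under dilations by A3.

Suppose $M_F/M_G = M_{F'}/M_{G'}$ with $F' \sim G'$. Then $F * G' = F' * G \sim G' * G$, so $F \sim G$ by A4. Thus $F \sim G$ if and only if $M_F/M_G \in \Gamma$, and $\sim$ is an equivalence relation. Its classes are convex by part 1 of lemma \ref{lem:families}. If $F \sim G$ and $F' \sim G'$, then $F * G'$ and $G * F'$ lie in the class of $G * G'$, and so do their mixtures. Hence $\Gamma$ is convex.

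If $U \exog X$ then the $F_x$ are equivalent, by lemma \ref{lem:families}. For the converse, use induction on the number of values of $X$. Let $W$ indicate one value. The two distributions of $U$ given $W$ are equivalent because classes are convex, so $U \exog W$. The induction hypothesis and A1 give $U \exog X \mid W$. By A2, $U \exog (W,X)$, and $(W,X)$ is a relabeling of $X$.
\end{proof}

Next we introduce the function spaces we work in. Let $\Sigma_\delta = \{ t \in \mathbb{C} : |\re t| < \delta \}$. By a \emph{strip} we mean one of these sets. Let $\cH$ be the set of functions that are analytic on some strip, are real on its real points, and satisfy a bound $|f(t)| \leq C(1+|t|)^n$ on it. This algebra contains all real polynomials and all $M_F$ with $F \in \cP$. Let
\[
	\cK = \{ f/g : f,g \in \cH, \ g(0) \neq 0 \}.
\]
Say $a_n \to a$ in $\cK$ if we can write $a_n = f_n/g_n$ and $a = f/g$, with $g(0) \neq 0$, such that all the $f_n$ and $g_n$ satisfy one bound of the above form on one strip, and $f_n \to f$ and $g_n \to g$ pointwise there. Sums and products of convergent sequences converge.

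Let $\cC = \{ c\gamma : c > 0, \gamma \in \Gamma \} \subseteq \cK$. By lemma \ref{lem:group}, $\cC$ is closed under sums, products, quotients, and dilations.

\begin{lemma}\label{lem:closed}
Suppose A1--A5 hold. If $a_n \in \cC$, $a_n \to a$, and $a(0) > 0$, then $a \in \cC$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:closed}]
Consider any $f \in \cH$ with $f(0) = 1$ and $|f(t)| \leq C(1+|t|)^n$ on $\Sigma_\delta$. Define the real function
\[
	v(u) = \frac{1}{2\pi} \int e^{-\omega^2} f(i\omega) e^{-i\omega u} \, d\omega.
\]
Shifting the contour to $\re t = \pm \delta/2$ gives $|v(u)| \leq C' e^{-\delta|u|/2}$, where $C'$ depends only on $(C,n,\delta)$. By Fourier inversion, $\int e^{tu} v(u) \, du = e^{t^2} f(t)$ near zero. In particular, $\int v = 1$. Let $k_L(u) = k(u/L)/L$. By equation \eqref{eq:logistic},
\[
	\left| \frac{(v * k_L)(y)}{k_L(y)} - 1 \right| \leq \int |v(u)| \big( e^{|u|/L} - 1 \big) \, du \leq \frac{1}{2}
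\]
for some $L$ that depends only on $(C,n,\delta)$. So $v * k_L$ is a probability density bounded by $3k_L/2$. Its moment generating function is $f M_H$, where $H$ is the convolution of $\mathcal{N}(0,2)$ and $k_L$.

Now write $a_n = f_n/g_n$ and $a = f/g$ as in the definition of convergence. Divide each function by its value at zero, which for large $n$ preserves a common bound. The construction above gives distributions $F_n, G_n, F, G$ with moment generating functions $f_n M_H$, $g_n M_H$, $f M_H$, $g M_H$, all with densities bounded by $3k_L/2$. By lemma \ref{lem:group}, $F_n \sim G_n$. By L\'evy's continuity theorem, $F_n \to F$ and $G_n \to G$ weakly. So A5, applied with equal treatment probabilities, gives $F \sim G$. Thus $a/a(0) \in \Gamma$.
\end{proof}

Say $a \in \cK$ is \emph{supported} on a set of integers if its Taylor coefficients at zero vanish outside that set. For a semigroup $\cS$, let $\cH_\cS$ and $\cK_\cS$ be the elements of $\cH$ and $\cK$ that are supported on $\cS \cup \{0\}$. These are algebras. Being supported on $\cS \cup \{0\}$ is preserved by taking reciprocals, square roots, logarithms, and exponentials of power series, when these are defined.

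If $\cS$ is nonempty, let $d$ be its greatest common divisor. Then $\cS$ contains all large multiples of $d$. Fix a positive multiple $N$ of $4d$ such that $\cS$ contains every multiple of $d$ that is at least $N$.

\begin{lemma}\label{lem:approx}
Let $\cS$ be a nonempty semigroup.
\begin{enumerate}
\item Every $a \in \cK_\cS$ equals $f/g$ for some $f,g \in \cH_\cS$ with $g(0) = 1$.
\item Every $h \in \cH_\cS$ is a limit in $\cK$ of quotients $P_n/Q_n$ of polynomials in $\cH_\cS$ with $P_n(0) = h(0)$ and $Q_n(0) = 1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:approx}]
Let $\zeta = e^{2\pi i/d}$ and $\Omega_\delta = \bigcup_{l=0}^{d-1} \zeta^l \Sigma_\delta$. For a function $w$ on $\Omega_\delta$, call the $2d$ functions $w(\zeta^l t)$ and $\overline{w(\overline{\zeta^l t})}$ its \emph{conjugates}. Their product and their average are real on the real axis and invariant under $t \mapsto \zeta t$. Hence they are supported on multiples of $d$.

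We also use the following observation. Suppose $g \in \cH$ is supported on multiples of $d$ and $g(0) \neq 0$. Let $T$ be the Taylor polynomial of $1/g$ up to order $N-1$. Then $Tg = 1 + O(t^N)$ is supported on multiples of $d$, and so $Tg \in \cH_\cS$.

\bigskip
\textbf{Part 1.} By this observation, it suffices to find $g^* \in \cH$, supported on multiples of $d$, with $g^*(0) \neq 0$ and $a g^* \in \cH$. We then take $g = Tg^*$ and $f = ag$.

Write $a = f_0/g_0$ with $f_0,g_0 \in \cH$ on $\Sigma_\delta$. Choose $r \in (0,\delta)$ such that $g_0$ has no zeros in the closed disk of radius $r$, and fix a branch of $\log g_0$ there. Choose $\eta \in (0,r/2)$ so small that the set $\{ |\re t| \leq \eta, \ \im t \geq r/2 \}$ meets none of the sets $\zeta^l \Sigma_\eta$ other than $\Sigma_\eta$ itself. Let $I$ be the segment from $-\eta + ir/2$ to $\eta + ir/2$. It cuts the arm
\[
	V = \{ |\re t| < \eta/2, \ \im t > r/2 \}
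\]
off from the rest of $\Omega_{\eta/2}$. Define
\[
	J(t) = \frac{1}{2\pi i} \int_I \frac{\log g_0(z)}{z-t} \, dz.
\]
This function is analytic off $I$. It is bounded on $\Omega_{\eta/2} \setminus I$, because $\log g_0$ is analytic near $I$ and the endpoints of $I$ are at a positive distance from $\Omega_{\eta/2}$. By the Plemelj formula, its limit on $I$ from above exceeds its limit from below by $\log g_0$. Therefore
\[
	w =
	\begin{cases}
		g_0 e^{-J} & \text{on $V$} \\
		e^{-J} & \text{on the rest of $\Omega_{\eta/2} \setminus I$}
	\end{cases}
\]
extends analytically to $\Omega_{\eta/2}$. It has polynomial growth and $w(0) \neq 0$.

Let $g^*$ be the product of the conjugates of $w$. On $V$ we have $aw = f_0 e^{-J}$, so $ag^*$ is analytic with polynomial growth there. The same holds on the mirror image of $V$ in the real axis, by symmetry. The rest of $\Sigma_{\eta/2}$ lies in the disk of radius $r$, where $a$ is analytic and bounded. Thus $ag^* \in \cH$.

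\bigskip
\textbf{Part 2.} Write $h = P + t^N b$, where $P \in \cH_\cS$ is a polynomial of degree less than $N$ and $b \in \cH$ is supported on multiples of $d$. Let $b$ be analytic on $\Sigma_\delta$ and grow at most like $|t|^n$. Extend $b$ to $\Omega_\delta$ by the rule $b(\zeta t) = b(t)$. This is consistent by the identity theorem, since any two of the rotated strips meet in a convex set containing zero.

Pick $z_0$ outside the closure of $\Omega_\delta$. For $t \in \Omega_{\delta/4}$, Cauchy's formula gives
\[
	\frac{b(t)}{(t-z_0)^{n+2}} = \frac{1}{2\pi i} \int_{\partial \Omega_{\delta/2}} \frac{b(z)}{(z-z_0)^{n+2}} \, \frac{dz}{z-t}.
\]
The first factor of the integrand is absolutely integrable, and $|z-t| \geq \delta/4$. So Riemann sums over bounded parts of the contour approximate the integral uniformly on $\Omega_{\delta/4}$. Multiply them by $(t-z_0)^{n+2}$ and average over conjugates. This gives real rational functions $R_\nu$ of $t^d$, with no poles in $\Omega_{\delta/4}$, such that
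\[
	\sup_{t \in \Omega_{\delta/4}} \frac{|R_\nu(t) - b(t)|}{(1+|t|)^{n+2}} \to 0.
\]
Hence $P + t^N R_\nu \to h$ in $\cK$. By the observation above, $R_\nu = \widetilde{P}_\nu / Q_\nu$ for polynomials in $t^d$ with $Q_\nu = 1 + O(t^N)$. Both $Q_\nu$ and $P_\nu = PQ_\nu + t^N \widetilde{P}_\nu$ lie in $\cH_\cS$, and $P_\nu(0) = h(0)$.
\end{proof}

The next lemma identifies the linear span of $\Gamma$.

\begin{lemma}\label{lem:span}
Suppose A1--A5 hold. Then there is a semigroup $\cS$ such that $\Gamma \subseteq \cK_\cS$, and such that $a^2 \in \cC$ for every $a \in \cK_\cS$ with $a(0) \neq 0$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:span}]
Let $\cA = \{ u - v : u,v \in \cC \}$. This is a real algebra that contains $\Gamma$ and is closed under dilations.

\bigskip
\textbf{Part 1.} We show that $a^2 \in \cC$ for all $a \in \cA$ with $a(0) \neq 0$. Write $a = u-v$ and let $y = u/v \in \cC$. We use P\'olya's theorem \citep[theorem 56]{HLP1952}: if a real polynomial $Q$ is strictly positive on $[0,\infty)$, then $(1+z)^n Q(z)$ has nonnegative coefficients for large $n$. Apply it to $Q(z) = (z-1)^2 + \eta$ with $\eta > 0$. Since $\cC$ is closed under sums, products, and quotients, $Q(y) \in \cC$. So $a^2 + \eta v^2 = v^2 Q(y) \in \cC$. Let $\eta \to 0$ and apply lemma \ref{lem:closed}.

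\bigskip
\textbf{Part 2.} We show that $\cA$ is closed under reciprocals and limits. If $a \in \cA$ and $a(0) \neq 0$, then $1/a = a/a^2 \in \cA$ by part 1. Next suppose $a_n \in \cA$ and $a_n \to a$. Take $c > |a(0)|$. By part 1 and lemma \ref{lem:closed}, $(a \pm c)^2 \in \cC$. Hence $a = [(a+c)^2 - (a-c)^2]/(4c) \in \cA$.

\bigskip
\textbf{Part 3.} Let $\cS = \{ j \geq 1 : t^j \in \cA \}$, which is a semigroup. We show that $\cA \subseteq \cK_\cS$. Suppose $a \in \cA$ has a nonzero $j$th Taylor coefficient $\alpha$, where $j \geq 1$. Since Vandermonde matrices are invertible, there are $c_1,\ldots,c_{j+1}$ such that $\sum_l c_l \, l^n$ equals 0 for $0 \leq n < j$ and equals 1 for $n=j$. Then
\[
	b(t) = \frac{1}{\alpha} \sum_{l=1}^{j+1} c_l \, a(lt) = t^j + O(t^{j+1})
\]
lies in $\cA$. Write $b = t^j f/g$ with $f,g \in \cH$ and $f(0) = g(0) = 1$. As $s \to 0$,
\[
	s^{-j} b(st) = \frac{t^j f(st)}{g(st)} \to t^j
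\]
in $\cK$. By part 2, $j \in \cS$.

\bigskip
\textbf{Part 4.} We show that $\cK_\cS \subseteq \cA$. This is clear if $\cS$ is empty. Otherwise, $\cA$ contains the polynomials in $\cH_\cS$. By part 2 and lemma \ref{lem:approx}, it then contains $\cH_\cS$, and hence $\cK_\cS$. The lemma now follows from part 1.
\end{proof}

Define $\Gamma_\cS = \{ a \in \cK_\cS : a(0) = 1 \}$. If $\cS$ is even, the elements of $\cK_\cS$ are real on the imaginary axis, away from their poles. In that case let $\Gamma_\cS^+$ consist of the elements of $\Gamma_\cS$ that are nonnegative there. Taking logarithms shows that \eqref{eq:cumulants} holds if and only if all the ratios $M_{F_x}/M_{F_{x'}}$ lie in $\Gamma_\cS$. Since the zeros of $\varphi_{F_{x'}}$ are isolated, \eqref{eq:cumulants} and \eqref{eq:phase} hold together if and only if these ratios lie in $\Gamma_\cS^+$.

Finally, we record a family of examples. By induction, $k^{(j)}/k$ is a polynomial of degree $j$ in $\tanh(u/2)$, and hence is bounded. The \emph{logistic pair of order $j$} consists of $F$ with density $k + \eta k^{(j)}$ and $G$ with density $k$, where $\eta \neq 0$ is small. For even $j$ we choose the sign of $\eta$ so that $\eta i^j > 0$. Then
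\begin{equation}\label{eq:pair}
	M_F(t)/M_G(t) = 1 + \eta(-t)^j.
\end{equation}
If $j \in \cS$, this ratio lies in $\Gamma_\cS$. If $\cS$ is also even, it lies in $\Gamma_\cS^+$.

\begin{proof}[Proof of theorem \ref{thm:classification}]
($\Leftarrow$) The sets $\Gamma_\cS$ and $\Gamma_\cS^+$ are convex groups that are closed under dilations. So each listed assumption says that all the $F_x$ lie in one class of an equivalence relation with convex classes. This gives A1 and A2. Dilation invariance gives A3. A4 holds because the moment generating function of the noise cancels from the ratios. Under the conditions of A5, the conditional cumulants and characteristic functions converge for every value of $X$ with positive limiting probability. So \eqref{eq:cumulants} and \eqref{eq:phase} pass to the limit.

The logistic pair of order $j$ is permitted if and only if $j \in \cS$. Hence the assumption determines $\cS$. If $\cS$ is even and $j \in \cS$, reversing the sign of $\eta$ in \eqref{eq:pair} gives a ratio in $\Gamma_\cS \setminus \Gamma_\cS^+$. Thus the listed assumptions are distinct.

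\bigskip
($\Rightarrow$) Let $\cS$ be given by lemma \ref{lem:span}, so that $\Gamma \subseteq \Gamma_\cS$. By lemma \ref{lem:group}, it suffices to show that $\Gamma$ is $\Gamma_\cS$ or $\Gamma_\cS^+$. If $\cS$ is empty then $\Gamma = \{1\} = \Gamma_\cS$. So suppose it is nonempty. We use two facts.
\begin{enumerate}
\item[(a)] If $h \in \cH_\cS$, $h(0) > 0$, and $h$ has no zeros on some strip, then $h \in \cC$. Indeed, $h$ has a square root in $\cH_\cS$, and lemma \ref{lem:span} applies.
\item[(b)] If $\Gamma$ contains every polynomial $P \in \cH_\cS$ with $P(0) = 1$, then $\Gamma = \Gamma_\cS$. Indeed, by lemma \ref{lem:closed} and part 2 of lemma \ref{lem:approx}, $\Gamma$ then contains every $h \in \cH_\cS$ with $h(0) = 1$. Part 1 of lemma \ref{lem:approx} gives the claim.
\end{enumerate}

\textbf{Part 1.} Suppose $\cS$ contains an odd number $j$. Let $P \in \cH_\cS$ be a polynomial with $P(0) = 1$. The real part of $P(i\omega) + \eta (i\omega)^j$ does not depend on $\eta \in \R$. It vanishes at finitely many $\omega$, all nonzero. At each of them, the imaginary part vanishes for only one $\eta$. So for all but finitely many $\eta$, the polynomial $P + \eta t^j$ has no zeros on the imaginary axis, and hence none on some strip. It then lies in $\Gamma$ by (a). Letting $\eta \to 0$ gives $P \in \Gamma$. By (b), $\Gamma = \Gamma_\cS$.

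\bigskip
\textbf{Part 2.} Suppose $\cS$ is even. We show that $\Gamma_\cS^+ \subseteq \Gamma$.

First let $h \in \cH_\cS$ be nonnegative on the imaginary axis, with $h(0) > 0$. Let $w = 1 + t^n$, where $n$ is a multiple of $N$ large enough that $h$ grows at most like $|t|^n$. Since 4 divides $n$, $w(i\omega) = 1 + \omega^n$, and $h/w$ is analytic and bounded on some strip. By Cauchy's estimates, its derivative is bounded on a thinner strip. It is nonnegative on the imaginary axis. So for each $\eta > 0$ there is a strip on which $\re(h/w) > -\eta$, and on which $h + \eta w$ therefore has no zeros. By (a), $h + \eta w \in \cC$. Letting $\eta \to 0$ gives $h \in \cC$.

Now let $a \in \Gamma_\cS^+$, and write $a = f/g$ as in lemma \ref{lem:approx}. Both $g^2$ and $fg = ag^2$ lie in $\cH_\cS$, equal 1 at zero, and are nonnegative on the imaginary axis. So both lie in $\Gamma$, and so does their quotient $a$.

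\bigskip
\textbf{Part 3.} Suppose $\cS$ is even and $\Gamma \neq \Gamma_\cS^+$. We show that $\Gamma = \Gamma_\cS$. All functions below are even, so we only consider points $i\omega$ with $\omega \geq 0$.

By part 2, some $\gamma \in \Gamma$ is negative on an interval of the imaginary axis. Write $\gamma = f/g$ as in lemma \ref{lem:approx}. Then $h_0 = \gamma g^2$ lies in $\Gamma \cap \cH_\cS$, and $h_0(i\omega_0) < 0$ for some $\omega_0 > 0$.

Fix any $\omega_1 > 0$ and define
\[
	h_1(t) = h_0(t \omega_0/\omega_1)
	\qquad \text{and} \qquad
	b(t) = \frac{1}{1 + (t^N - \omega_1^N)^2}.
\]
Both lie in $\cC \cap \cH_\cS$, the second by (a). We have $h_1(i\omega_1) < 0$. The function $b(i\omega)$ is positive, attains its maximum of 1 only at $\omega_1$, and decays like $\omega^{-2N}$. So its supremum $\rho$ over the closed set $Z = \{ \omega \geq 0 : h_1(i\omega) \geq 0 \}$ is less than 1. Pick $\beta \in (\rho,1)$ and let
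\[
	u_n = h_1 \cdot (b/\beta)^n \in \cC \cap \cH_\cS.
\]
Off $Z$, $u_n(i\omega)$ is negative. On $Z$ it tends to zero uniformly, because $h_1(i\omega) b(i\omega)^{n_0}$ is bounded for some $n_0$ and $b/\beta \leq \rho/\beta < 1$. On a neighborhood of $\omega_1$ it tends to $-\infty$ uniformly.

Let $P \in \cH_\cS$ be a polynomial with $P(0) = 1$. By (b), it suffices to show that $P \in \Gamma$. We can add $\eta t^n$ to $P$, with $n$ a large multiple of $N$ and $\eta > 0$, and let $\eta \to 0$ at the end. So assume $P(i\omega) \to \infty$ as $\omega \to \infty$. Then
\[
	D = \{ \omega \geq 0 : P(i\omega) \leq 1/2 \}
\]
is a compact subset of $(0,\infty)$. If it is empty, part 2 gives $P \in \Gamma$. Otherwise, cover $D$ by finitely many of the neighborhoods just constructed, and add up the corresponding functions $u_n$. For large $n$, the sum $u \in \cC \cap \cH_\cS$ satisfies $u(i\omega) \leq 1/2$ for all $\omega$, and $u(i\omega) \leq P(i\omega)$ on $D$. So $P - u$ is nonnegative on the imaginary axis and positive at zero. By part 2, $P - u \in \cC$. Hence $P = (P-u) + u \in \cC$, and so $P \in \Gamma$.
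\end{proof}

\subsubsection*{Remaining Proofs}

\begin{proof}[Proof of corollary \ref{cor:selection}]
Since $\cE$ is not vacuous, $1 \notin \cS$. This is mean independence. For binary $X$ and an independent copy $U'$ of $U$,
\begin{equation}\label{eq:cov}
	\operatorname{cov}(U,X) = \tfrac{1}{2} \Exp\big[ (U-U')(p(U) - p(U')) \big].
\end{equation}
This is nonzero under monotonic selection, as in proposition 1 of \citet{MP2022}.

For part 2, let $q(u) = p(u) - \Prob(X=1)$. The first $m-1$ cumulants agree across groups, and hence so do the first $m-1$ moments. Thus $\Exp[Q(U)q(U)] = 0$ for every polynomial $Q$ of degree less than $m$. Suppose $q$ changes sign fewer than $m$ times, up to null sets. Then some nonzero $Q$ of degree less than $m$ has $Q(U)q(U) \geq 0$ almost surely. So the signed measure $q \, dF_U$ is concentrated on the roots of $Q$. There are fewer than $m$ roots, and this measure annihilates all polynomials of degree less than $m$. Hence it is zero.

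For the logistic pair of order $m$, $q$ has the sign of $\eta k^{(m)}$. By Rolle's theorem, $k^{(m)}$ has at least $m$ distinct real zeros. Since $k^{(m)}/k$ is a polynomial of degree $m$ in $\tanh(u/2)$, it has exactly $m$, and all are simple.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:functionalForm}]
Pick $j \in \cS$. The assumption permits the logistic pair of order $j$ after any change of location and scale. If the conclusion fails, then $\int \psi(c+su) k^{(j)}(u) \, du = 0$ for all $c \in \R$ and $s > 0$. So the function $\psi_s(c) = \int \psi(c+su) k(u) \, du$ has a vanishing $j$th derivative. It is a polynomial with at most linear growth, and hence is affine. Since $\psi_s \to \psi$ pointwise as $s \to 0$, $\psi$ is affine. This is a contradiction.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:collapsible}]
Equality of moments is collapsible by iterated expectations. Conversely, suppose $\cE$ is collapsible and $j \in \cS$. Let $X$ and $W$ be independent fair coins. Given $W=0$, let the two groups have the logistic pair $(F,G)$ of order $j$. Given $W=1$, let both have distribution $G * \Delta_1$. Then $U \exog X \mid W$, and so $U \exog X$. By equation \eqref{eq:pair}, the ratio for the pooled groups is
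\[
	1 + \frac{\eta(-t)^j}{1+e^t}.
\]
Its coefficient on $t^{j+1}$ is nonzero, so $j+1 \in \cS$. Thus $\cS$ is empty or equals $\{r+1,r+2,\ldots\}$. In particular, it is not even, so the phase case does not arise.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:forward}]
Suppose $\cE$ does not imply mean independence. By lemma \ref{lem:families}, $F \sim G$ for some $F$ and $G$ with different means $\mu_F$ and $\mu_G$, and their $n$-fold convolutions satisfy $F^{*n} \sim G^{*n}$. Rescale by $1/n$. By Jensen's inequality, the sample means have uniformly bounded exponential moments. So the law of large numbers and A5 give $\Delta_{\mu_F} \sim \Delta_{\mu_G}$.

Adding constants and rescaling gives $\Delta_0 \sim \Delta_c$ for every $c > 0$. By lemma \ref{lem:families} and a translation, the point masses on any finite equally spaced grid form an admissible family. By part 1 of that lemma, $U \exog X$ whenever $U$ is supported on such a grid. Any $U$ is the limit of the variables obtained by rounding it down to a multiple of $1/n$ and truncating at $\pm n$. These are bounded in absolute value by $|U| + 1$. So A5 implies that $\cE$ is vacuous.
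\end{proof}

\subsection{Proofs for section \ref{sec:weakening}}

\begin{proof}[Proof of proposition \ref{prop:noise}]
Let $V_1$ and $V_0$ be independent with distributions $F_1$ and $F_0$, and let $s = 1/L$. Given $X=x$, the variable $sU + \xi$ has density $f_x(y) = \Exp[k(y - sV_x)]$. It suffices to show that $f_1' f_0 - f_1 f_0' > 0$ everywhere when $s$ is small. With $\ell = \log k$,
\[
	(f_1' f_0 - f_1 f_0')(y) = \Exp\Big[ k(y - sV_1) \, k(y - sV_0) \, \big( \ell'(y - sV_1) - \ell'(y - sV_0) \big) \Big].
\]
Since $\ell'' = -2k$,
\[
	\ell'(y - sV_1) - \ell'(y - sV_0) = 2s(V_1 - V_0) \int_0^1 k\big( y - s(\theta V_1 + (1-\theta) V_0) \big) \, d\theta.
\]
Let $D = |V_1| + |V_0|$. By equation \eqref{eq:logistic}, the product of the three factors involving $k$ lies between $e^{-2sD} k(y)^3$ and $e^{2sD} k(y)^3$. Therefore
\[
	\left| \frac{(f_1' f_0 - f_1 f_0')(y)}{2s \, k(y)^3} - \Exp(V_1 - V_0) \right| \leq \Exp\big[ D (e^{2sD} - 1) \big].
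\]
The right side does not depend on $y$, and it tends to zero with $s$ by dominated convergence. The result follows since $\Exp(V_1 - V_0) > 0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:oneSided}]
By equation \eqref{eq:cov}, there are $F \succeq G$ with means $\mu_F > \mu_G$. Parts 1--3 use only this fact and B1--B4.

\bigskip
\textbf{Part 1.} We show that $\Delta_b \succeq \Delta_a$ for all $b \geq a$. By B1 and B3, $F^{*n} \succeq G^{*n}$. Rescaling by $1/n$ and using B4, as in the proof of proposition \ref{prop:forward}, gives $\Delta_{\mu_F} \succeq \Delta_{\mu_G}$. The claim follows from B3.

\bigskip
\textbf{Part 2.} We show that $F' \succeq G'$ whenever $F'$ and $G'$ have the same finite support and the ratio of their probabilities is weakly increasing.

First, if $H$ has finite support with smallest point $a$ and largest point $b$, then $\Delta_b \succeq H \succeq \Delta_a$. To see this, write $H$ as a mixture of $\Delta_b$ and a distribution $H'$ on the remaining points. By induction and part 1, $\Delta_b \succeq H' \succeq \Delta_a$. By B2, $\Delta_b \succeq H \succeq H'$.

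Next, $F'$ is obtained from $G'$ in finitely many steps. Each step multiplies the probabilities above a threshold by a factor of at least 1, and then renormalizes. Such a step replaces $\lambda H_+ + (1-\lambda) H_-$ by $\lambda' H_+ + (1-\lambda') H_-$, where $\lambda' \geq \lambda$ and the support of $H_+$ lies above that of $H_-$. By the previous paragraph and part 1, $H_+ \succeq H_-$. By B2, $H_+ \succeq \lambda H_+ + (1-\lambda) H_-$. The new distribution is a mixture of these last two, so B2 shows that it is related to the old one by $\succeq$. Transitivity gives $F' \succeq G'$.

\bigskip
\textbf{Part 3.} We show that $F' \succeq G'$ for all $F',G' \in \cP$ with $\mu_{F'} \geq \mu_{G'}$. Suppose the inequality is strict. By proposition \ref{prop:noise}, there is a logistic distribution $H$ such that $F' * H$ and $G' * H$ have positive densities with an increasing ratio. Round both down to multiples of $1/n$ and truncate at $\pm n$. The resulting distributions satisfy the conditions of part 2. By B4, $F' * H \succeq G' * H$. By B3, $F' \succeq G'$. If the means are equal, apply this to $F' * \Delta_{1/n}$ and $G'$, and use B4.

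\bigskip
\textbf{Part 4.} The reverse of $\succeq$ also satisfies B1--B4. Suppose $\succeq$ permitted a pair with $\mu_{F'} < \mu_{G'}$. Then parts 1--3, applied to the reverse relation, would show that it permits all pairs with $\mu_{F'} \leq \mu_{G'}$. It would then be vacuous. Hence $F' \succeq G'$ if and only if $\mu_{F'} \geq \mu_{G'}$. The case of decreasing selection follows by reversing the relation.
\end{proof}

\end{document}
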